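# Bi-Criteria $k$-means++ Has Leading Constant 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $R_{k,\Delta}$ be the worst-case ratio between the expected cost of $k$-means++ with $k+\Delta$ centers and the optimal cost with $k$ centers. Kaplan and Naori recently proved that $R_{k,\Delta}$ lies between $2B_{k,\Delta}$ and about $2.618\,B_{k,\Delta}$, for an explicit function $B_{k,\Delta}$. We show that $R_{k,\Delta}=2B_{k,\Delta}+O(\min\{1,k/\Delta\})$ for all $k,\Delta\ge1$. The correct constant is therefore 2 whenever $\Delta/k$ tends to zero or to infinity. We also improve the guarantee for every fixed ratio $\Delta/k$ as $k\to\infty$, and we reduce the constant in the guarantee for $k$-means$\parallel$ from 8 to 4.

## 1 Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from the data points to their nearest centers. It is usually solved by local improvement from a seed, and the standard seeding method is $k$-means++ (Arthur and Vassilvitskii, 2007; see also Ostrovsky et al., 2006). This method takes a uniformly random point as the first center. It then repeatedly adds a point drawn with probability proportional to its current cost.

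Arthur and Vassilvitskii bounded the approximation factor of $k$-means++ by $8(\ln k+2)$, and Makarychev, Reddy, and Shan (2020) lowered the bound to $5(\ln k+2)$. Reddy (2026) has now found the exact factor, which is $2+2\sum_{i<k}1/i$ for $k\ge19$.

The *bi-criteria* question remained open. Here the algorithm samples $k+\Delta$ centers, and its expected cost is compared with the optimum for $k$ centers. Denote the worst-case ratio by $R_{k,\Delta}$. Following Aggarwal, Deshpande, and Kannan (2009) and Wei (2016), Makarychev, Reddy, and Shan proved that
$$R_{k,\Delta}\le5\min\Big\{2+\frac1{2e}+\Big(\ln\frac{2k}\Delta\Big)^+,\ 1+\frac k{e(\Delta-1)}\Big\}.$$
The best bounds to date are due to Kaplan and Naori (2026):
$$2B_{k,\Delta}\le R_{k,\Delta}\le\tfrac{3+\sqrt5}2\,B_{k,\Delta},\qquad B_{k,\Delta}=1+W\Big(\frac k{e\Delta}\Big)+O\Big(\frac1\Delta\Big).$$
Here $W$ is the Lambert function. They also show that $\frac{3+\sqrt5}2\approx2.618$ is the best constant their balancing method can give.

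**Our contributions.** We prove three bounds (Theorem 5.1):
$$\text{(A) }R_{k,\Delta}\le2W\Big(\frac{k-1}\Delta\Big)+10\ \text{ for }\Delta\ge1;\qquad\text{(B) }R_{k,\Delta}\le2+\frac{1.7\,k}{\Delta-k}\ \text{ for }\Delta>k;$$
$$\text{(C) }R_{k,\Delta}\le\min\Big\{2\sqrt{1+k/\Delta},\ 2B_{k,\Delta}+\frac3{4+B_{k,\Delta}}\Big\}+o(1)\ \text{ for }\Delta=\Theta(k),\ k\to\infty.$$

Bound (A) determines $R_{k,\Delta}$ up to an additive constant. For example, $R_{k,1}=2\ln k-2\ln\ln k+O(1)$. Bound (B) shows that the ratio tends to 2 as $\Delta/k$ grows, at the optimal rate $\Theta(k/\Delta)$. The earlier bounds stay above 2.618 for every $\Delta$. Bound (C) gives the following values as $k\to\infty$.

| $\Delta/k$ | 0.01 | 0.1 | 1 | 4 |
|---|---|---|---|---|
| Upper bound of Kaplan and Naori | 9.52 | 5.65 | 3.35 | 2.84 |
| Bound (C) | 7.67 | 4.81 | 2.83 | 2.24 |
| Lower bound of Kaplan and Naori | 7.27 | 4.31 | 2.55 | 2.16 |

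Together, the three bounds give $R_{k,\Delta}\le2.38\,B_{k,\Delta}$ for all but finitely many pairs $(k,\Delta)$. We do not determine $R_{k,\Delta}$ exactly, and for small parameters the earlier bounds can be better than ours.

We also consider $k$-means$\parallel$ (Bahmani et al., 2012), which samples about $\ell$ centers per round. For $\ell\ge k$, Bachem, Lucic, and Krause (2017) bounded its cost before pruning by 26 times the optimum, plus a term that decays geometrically with the number of rounds. Makarychev, Reddy, and Shan replaced 26 by $5/(1-k/(e\ell))\le8$. We obtain $2/(1-k/(2\ell))\le4$.

Our starting point is the *repair* argument that Reddy (2026) developed for $\Delta=0$: a cluster whose first center is poor stays expensive, so it tends to be sampled again. In Section 4 we express this argument through potentials with a free time parameter. The new steps are a weighting of wasted samples that is compatible with repair, bounds on the cost of a cluster at a fixed time, and a way to pass from a fixed time to a fixed number of centers.

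**Other related work.** Brunsch and Röglin (2013) showed that the logarithmic loss of $k$-means++ can occur with high probability. Rozhoň (2020) gave a sharp bound on the number of rounds of $k$-means$\parallel$, and Rozhoň (2026) studied $k$-means++ with a random number of centers.

## 2 Preliminaries

The data set $\mathbf X$ is a finite multiset in $\mathbb R^d$. For $P\subseteq\mathbf X$, let $\mathrm{cost}(P,C)=\sum_{x\in P}\min_{c\in C}\|x-c\|^2$, and let $\mathrm{OPT}_i(P)$ be its minimum over sets $C$ of $i$ centers. We write $\mathrm{OPT}=\mathrm{OPT}_k(\mathbf X)$ and $C+x=C\cup\{x\}$. We use the standard identity
$$\sum_{x,y\in P}\|x-y\|^2=2|P|\,\mathrm{OPT}_1(P).\tag{1}$$

**$k$-means++ seeding.** The first center is uniform in $\mathbf X$. Given centers $C$, the next one is $x$ with probability $\rho(x)/\Phi$, where $\rho(x)=\mathrm{cost}(x,C)$ and $\Phi=\mathrm{cost}(\mathbf X,C)$. The algorithm stops if $\Phi=0$. Let $\Phi_i$ be the cost with $i$ centers. Then $R_{k,\Delta}$ is the supremum of $\mathbb E[\Phi_{k+\Delta}]/\mathrm{OPT}$ over all dimensions and all data sets with $\mathrm{OPT}>0$.

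**$k$-means$\parallel$ seeding.** The first center is again uniform. Each round adds every point $x$ independently with probability $\min\{1,\ell\rho(x)/\Phi\}$.

The function $W$ is defined on $[0,\infty)$ by $W(x)e^{W(x)}=x$. It is increasing and concave, with $W(x)\le x$ and $xW'(x)=W(x)/(1+W(x))$.

We quote two results.

**Lemma 2.1** (Makarychev, Reddy, and Shan, 2020, Lemma 4.1). *For all nonempty $P\subseteq\mathbf X$ and $C$,*
$$\sum_{x\in P}\rho(x)\,\mathrm{cost}(P,C+x)\le5\,\mathrm{OPT}_1(P)\,\mathrm{cost}(P,C).$$

To define $B_{k,\Delta}$, take $k-1$ items of weight 1 and one permanent item of weight $\Delta$. Draw $k+\Delta-1$ times proportionally to weight, and delete each unit item when it is drawn. Then $B_{k,\Delta}=1+\mathbb E[\text{number of unit items left}]/\Delta$.

**Theorem 2.2** (Kaplan and Naori, 2026). *For $\Delta\ge1$, we have $2B_{k,\Delta}\le R_{k,\Delta}\le\frac{3+\sqrt5}2B_{k,\Delta}$ and*
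$$0\le1+W\Big(\frac{k-1}{e\Delta}e^{1/(2\Delta)}\Big)-B_{k,\Delta}\le\frac1\Delta.$$

Apart from comparisons, we use Theorem 2.2 only for the estimate $R_{k,k}\le\frac{3+\sqrt5}2(1+W(1/e))<3.4$.

## 3 General framework

We fix a partition of $\mathbf X$ into clusters. Unless stated otherwise, it is an optimal partition into $k$ clusters. For a cluster $P$, put $\sigma_P=\mathrm{OPT}_1(P)$ and $\phi_P=\mathrm{cost}(P,C)$. We omit the subscript when $P$ is clear.

A cluster is *covered* if one of its points has been sampled. A sample from an uncovered cluster is a *hit*, and any other sample is a *miss*. Let $K$ be the number of uncovered clusters and $M$ the number of misses. The number of centers is $k-K+M$, so the algorithm ends when $M=K+\Delta$.

Let $H$ and $U$ be the total costs of the covered and uncovered clusters. Costs never increase. Applying Lemma 2.1 at each hit, and (1) to the first center, therefore gives $\mathbb E[H]\le5\,\mathrm{OPT}$ at the end.

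We also use the *exponential race* of Makarychev, Reddy, and Shan (2020). It starts from a nonempty set of centers and runs in continuous time. Each point $x$ becomes a center at rate $\rho(x)$, its current cost, so the successive centers are distributed as in $k$-means++. Let $N_P(t)$ count the points of $P$ sampled during $(0,t]$, and let $N(t)=\sum_PN_P(t)$. We write $\phi_P(t)$ and $\Phi(t)$ for the costs at time $t$.

A *potential for $P$* is a function $X(t,C)\ge0$, Lipschitz in $t\in[0,T]$, with two properties.

1. It does not increase when a point outside $P$ is added to $C$.
2. Its *drift* $\partial_tX+\sum_{x\in P}\rho(x)\big(X(t,C+x)-X(t,C)\big)$ is at most 0 for almost every $t$.

**Lemma 3.1.** *Let $X_P$ be potentials for distinct clusters $P$. Then, along the race, $\mathbb E\prod_PX_P(T)\le\prod_PX_P(0)$.*

*Proof.* After $x\in P$ is sampled, the product is at most $X_P(t,C+x)\prod_{P'\ne P}X_{P'}(t,C)$. So the expected rate of change of the product is at most $\sum_P(\text{drift of }X_P)\prod_{P'\ne P}X_{P'}\le0$. The race has finitely many states, and Dynkin's formula gives the claim. ∎

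## 4 Bounds for a single cluster

Fix a cluster $P$ and a nonempty set of centers $C$. Call $v=\phi-2\sigma$ the *excess* of $P$. For $x\in P$, let $v_x=\mathrm{cost}(P,\{x\})-2\sigma$. Then $v_x\ge-\sigma$, and $\sum_{x\in P}v_x=0$ by (1). Put
$$\delta_x=(-v_x)^+/\sigma\in[0,1],\qquad J=\sum_{x\in P}\delta_x\rho(x),$$
with $\delta_x=0$ if $\sigma=0$. Sampling a point with $\delta_x>0$ makes the excess negative. Thus $J$ is a lower bound on the rate of repair.

For $\eta\ge0$, with the convention $1/0=\infty$, define
$$h_\eta(C)=\min\Big\{v,\ \frac v{1+\eta J},\ \frac1\eta\Big\},\qquad g_\eta(C)=\begin{cases}v,&v\le0,\\ v-\eta v^2/2,&0\le v\le1/\eta,\\ 1/(2\eta),&v\ge1/\eta.\end{cases}$$
Both functions lie between $\min\{v,0\}$ and $v$, and both equal $v$ at $\eta=0$. They will bound the expected excess that remains after time $\eta$. We use $g$ until the next sample from $P$ and $h$ afterwards.

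**Lemma 4.1.** *Neither $g_\eta$ nor $h_\eta$ increases when centers are added.*

*Proof.* The function $g_\eta$ is nondecreasing in $v$. For $h=h_\eta$, let the new values be $v'=v-r$ and $J'$, where $r\ge0$. Since $\delta_x\le1$, we have $J'\ge J-r$. The claim is immediate if $v'\le0$ or $h=1/\eta$. Otherwise $v=h(1+\eta J)$ and $0\le\eta h\le1$, so
$$v'\le h(1+\eta J')+(\eta h-1)r\le h(1+\eta J').\qquad∎$$

Let $S_\eta=\sum_{x\in P}\rho(x)\,h_\eta(C+x)$. The first bound in the next lemma follows Reddy's (2026, Section 2.1) way of balancing positive and negative values of $v_x$ by the triangle inequality. The third follows from his Euclidean reset bound. We prove both for completeness.

**Lemma 4.2.** $S_\eta\le\min\{\sigma/\eta,\ 3\sigma\phi,\ \phi v/2\}$, *where the first term is omitted if $\eta=0$.*

*Proof.* Let $J_x=\sum_{y\in P}\delta_y\|x-y\|^2$ and $b=\sum_{y\in P}\delta_y$, so that $\sum_xv_x^+=\sigma b$. By Lemma 4.1,
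$$h_\eta(C+x)\le h_\eta(\{x\})\le\frac{v_x^+}{1+\eta J_x}-\sigma\delta_x.$$
If $b=0$, then $S_\eta\le0$. Suppose $b>0$. Since $\sqrt{\rho(x)}\le\sqrt{\rho(y)}+\|x-y\|$, the Minkowski and Cauchy–Schwarz inequalities give
$$b\,\rho(x)\le\big(\sqrt J+\sqrt{J_x}\big)^2\le(J+1/\eta)(1+\eta J_x).$$
Hence $S_\eta\le(J+1/\eta)\sum_xv_x^+/b-\sigma J=\sigma/\eta$.

For the other two bounds, $h_\eta\le v$ gives $S_\eta\le\Sigma-2\sigma\phi$, where
$$\Sigma=\sum_{x,y\in P}\rho(x)\min\{\rho(y),\|x-y\|^2\}.$$
Lemma 2.1 says that $\Sigma\le5\sigma\phi$, which is the second bound.

If $\rho(x)\le\rho(y)$, the terms $(x,y)$ and $(y,x)$ of $\Sigma$ add up to at most $\rho(x)\|x-y\|^2+\rho(x)\rho(y)$. Let $P_z=\{x\in P:\rho(x)>z\}$. By (1),
$$\Sigma\le\frac{\phi^2}2+\frac12\int_0^\infty\sum_{x,y\in P_z}\|x-y\|^2\,dz\le\frac{\phi^2}2+\int_0^\infty\sigma|P_z|\,dz=\frac{\phi^2}2+\sigma\phi.$$
This gives the third bound. ∎

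For $\psi\in\{g,h\}$, define $D_\eta(\psi)=\phi\,\psi_\eta(C)-S_\eta$. Below, $\partial_\eta h$ means the derivative of an expression that attains the minimum in the definition of $h$.

**Lemma 4.3.** *We have $D_\eta(\psi)\ge0$. If $v>0$, then*
$$D_\eta(h)\ge Jh_\eta,\qquad D_\eta(g)\ge\tfrac v2\min\{v,1/\eta\}.\tag{2}$$
*For all $v$, all $\eta>0$, and all $\theta\in[0,\frac12]$,*
$$D_\eta(\psi)\ge\theta\,\frac{v-\psi_\eta}\eta-(1-\theta)\,\partial_\eta\psi_\eta.\tag{3}$$

*Proof.* By Lemma 4.1, all terms of $D_\eta(h)=\sum_x\rho(x)(h_\eta(C)-h_\eta(C+x))$ are nonnegative. If $v\le0$, then $g=h=v$ and the right side of (3) is zero. So assume $v>0$.

When $\delta_x>0$, we have $h_\eta(C+x)\le0$. This gives the first bound in (2). For the second, put $y=\eta v$. If $y\ge1$, then $D_\eta(g)\ge\phi/(2\eta)-\sigma/\eta=v/(2\eta)$. If $y\le1$, combine the first and third bounds of Lemma 4.2 with weights $y$ and $1-y$. We get $S_\eta\le\sigma v+(1-y)\phi v/2$, and so
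$$D_\eta(g)\ge\phi v(1-y/2)-\sigma v-(1-y)\phi v/2=v^2/2.$$

We check (3) in four cases.

**Case 1:** $\psi=h=v/(1+\eta J)$. Then $(v-h)/\eta=Jh$ and $-\partial_\eta h\le Jh$, so (2) applies.

**Case 2:** $\psi=h=1/\eta$. Then $v\ge1/\eta$, so both $(v-h)/\eta$ and $-\partial_\eta h$ are at most $v/\eta$. By Lemma 4.2, $D_\eta(h)\ge(\phi-\sigma)/\eta\ge v/\eta$.

**Case 3:** $\psi=g$ and $y\le1$. Then $(v-g)/\eta=-\partial_\eta g=v^2/2$, so (2) applies.

**Case 4:** $\psi=g$ and $y\ge1$. The right side of (3) is $(\frac12+\theta(y-1))/\eta^2\le v/(2\eta)$, so (2) applies. ∎

## 5 Bi-criteria guarantees for $k$-means++

**Theorem 5.1.**

(A) *For all $k,\Delta\ge1$, we have $R_{k,\Delta}\le2W\big(\frac{k-1}\Delta\big)+10$.*

(B) *For $1\le j\le\Delta$, we have $R_{k,\Delta}\le2+\frac k{2j}R_{k,\Delta-j}$. In particular, $R_{k,\Delta}\le2+\frac{1.7k}{\Delta-k}$ for $\Delta>k$.*

(C) *Let $k\to\infty$ and $\Delta/k\to\beta\in(0,\infty)$, and put $\omega=W(1/(e\beta))$. Then*
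$$\limsup R_{k,\Delta}\le\min\Big\{2\sqrt{1+1/\beta},\ 2+2\omega+\frac3{5+\omega}\Big\}.$$

Appendix B derives the following comparison with Theorem 2.2.

**Corollary 5.2.** *For $k,\Delta\ge1$, we have $R_{k,\Delta}=2B_{k,\Delta}+O(\min\{1,k/\Delta\})$. For $k\ge2$ and $\Delta\ge2k$, we have $R_{k,\Delta}=2+\Theta(k/\Delta)$. All but finitely many pairs $k,\Delta\ge1$ satisfy $R_{k,\Delta}\le2.38\,B_{k,\Delta}$.*

### 5.1 Proof overview

For (B), we take $\eta$ proportional to the number of remaining steps. The functions of Section 4 then form a supermartingale.

For (A), we charge the final uncovered cost to the misses, as in Dasgupta (2013). As Kaplan and Naori (2026) observed, there are $\Delta$ more misses than uncovered clusters, so the misses need not be charged in full. We choose explicit weights that are close enough to 1 for the repair argument to lose only an additive constant.

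For (C), we put a price on each sample and bound the cost of a cluster at time $T$ plus the price of its samples. The sum over clusters rarely exceeds its bound by much. We can therefore apply the bound at the random time when the last center is chosen.

### 5.2 Large $\Delta$

**Lemma 5.3.** *Start from centers of total cost $\Phi>0$ and take $j\ge1$ more steps of $k$-means++. The expected cost of each cluster is then at most $2\sigma+\Phi/(2j)$.*

*Proof.* Let $\varepsilon=1/\Phi$. When $i$ steps remain, give $P$ the value $g_{i\varepsilon}$ if it has received no new sample, and $h_{i\varepsilon}$ otherwise. The initial value is at most $\Phi/(2j)$, and the final value is the excess. It suffices to show that the value is a supermartingale.

The total cost is always at most $1/\varepsilon$. By Lemmas 4.1 and 4.3, a step from value $\psi_{\eta+\varepsilon}$ leads to expected value at most $\psi_\eta-\varepsilon D_\eta(\psi)$. We must show that this is at most $\psi_{\eta+\varepsilon}$. That is clear for $v\le0$, so let $v>0$.

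Since $-\partial_\eta g=\frac12\min\{v,1/\eta\}^2$, the function $g$ is convex in $\eta$. By (2), $D_\eta(g)\ge-\partial_\eta g$, which proves the claim for $g$.

For $h$, note that $\varepsilon J\le\varepsilon\phi\le1$. By (2),
$$h_\eta-\varepsilon D_\eta(h)\le\frac{(1-\varepsilon J)v}{1+\eta J}\le\frac v{1+(\eta+\varepsilon)J}.$$
This suffices unless $v>1/(\eta+\varepsilon)$. In that case $\eta>0$, and Lemma 4.2 also gives
$$h_\eta-\varepsilon D_\eta(h)=(1-\varepsilon\phi)h_\eta+\varepsilon S_\eta\le\frac{1-\varepsilon v}\eta\le\frac1{\eta+\varepsilon}.\qquad∎$$

Summing over the clusters gives $\mathbb E[\Phi_{k+\Delta}]\le2\,\mathrm{OPT}+\frac k{2j}\mathbb E[\Phi_{k+\Delta-j}]$. This is the first claim in (B). For the second, take $j=\Delta-k$ and use $R_{k,k}<3.4$.

### 5.3 Small $\Delta$

We may assume that $\mathbf X$ has more than $k+\Delta$ distinct points, since otherwise the final cost is zero.

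Write $W_K=W(K/\Delta)$. A pair $(K,M)$ is *early* if $M+1\le\Delta(1+W_K)$, *final* if $M\ge K+\Delta$, and *late* otherwise. No pair is both early and final, because $\Delta W_K\le K$. Define a weight $w(K,M)$ and a clock $c(K,M)$ by
$$(w,c)=\begin{cases}\big(\frac{W_K}{1+W_K},\ 1+W_K\big)&\text{for early pairs},\\[2pt] \big(1,\ \sum_{i=M-\Delta+1}^K\frac1i\big)&\text{for late pairs},\\[2pt] (0,0)&\text{for final pairs}.\end{cases}$$
Each miss receives the weight of the pair just before it. Let $Q$ be the total weight of the misses so far.

**Lemma 5.4.** *At the end of the algorithm, $Q\ge K$. Moreover, $(1-w)c\le1$, and*
$$c(K,M+1)\le c(K,M),\qquad c(K-1,M)\le c(K,M)-\frac{w(K,M)}K\quad(K\ge1).\tag{4}$$

*Proof.* The misses made from early pairs come first. Suppose there are $m\ge1$ of them and the last is made from $(K',m-1)$. Each has $1-w\le1/(1+W_{K'})\le\Delta/m$. All other misses have weight 1. So in every case $Q\ge M-\Delta=K$ at the end.

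The bound $(1-w)c\le1$ follows from the definition. For a late pair, the integer $i_0=M-\Delta+1$ satisfies $\Delta W_K<i_0\le K$. Hence
$$c\le1+\ln\frac K{i_0}\le1+\ln\frac K{\Delta W_K}=1+W_K.$$
Thus $c\le1+W_K$ for all pairs, and the first inequality in (4) follows. For an early pair, concavity of $W$ gives $c(K,M)-c(K-1,M)\ge W_K-W_{K-1}\ge w/K$. For other pairs the second inequality in (4) is an equality. ∎

Let $u=U/K$. For an uncovered cluster $P$, let $u_P=(U-\phi_P)/(K-1)$. Both averages are 0 when the denominator is 0. A miss does not increase $u$, and a hit in $P$ leaves it at most $u_P$. By Cauchy–Schwarz,
$$\sum_{P\text{ uncovered}}\phi_Pu_P\le Uu.\tag{5}$$
For a quantity $Y$, let $\mathcal LY$ be its expected change in the next step, multiplied by $\Phi$. By (5),
$$\mathcal L(Qu)\le wuH.\tag{6}$$

For $c,L>0$, define $V_P(c,L)=c\,(2\sigma+h_{c/L})$. That is,
$$V_P(c,L)=c\phi\ \text{ if }v\le0,\qquad V_P(c,L)=2\sigma c+\min\Big\{\frac{v\,cL}{L+cJ},\ L\Big\}\ \text{ if }v>0.$$
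Extend $V_P$ by continuity to $c,L\ge0$. It is nondecreasing and concave in each argument, and $0\le V_P\le c\phi$. By Lemma 4.1, it does not increase when centers are added. Put
$$\Psi_P=\begin{cases}V_P\big(c(K,M),2u\big),&P\text{ covered},\\ \sigma_P\big(2c(K-1,M)+3\big),&P\text{ uncovered}.\end{cases}$$
As in Reddy (2026), the clock of an uncovered cluster counts only the other uncovered clusters.

**Lemma 5.5.** *Before the algorithm ends, $\mathcal L\Psi_P\le-wu\phi_P$ if $P$ is covered, and $\mathcal L\Psi_P\le0$ otherwise.*

*Proof.* Suppose $P$ is covered. If $u=0$, the next sample is a miss and $\Psi_P$ does not increase. Otherwise $c>0$, and we set $\eta=c/(2u)$.

Misses outside $P$ contribute at most 0 to $\mathcal L\Psi_P$. Samples from $P$ contribute at most $-cD_\eta(h)$. By (4), (5), and Jensen's inequality, hits contribute at most
$$U\big(V_P(c-w/K,2u)-V_P(c,2u)\big)\le-wu\,(2\sigma+h_\eta+\eta\,\partial_\eta h_\eta).$$
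Here we used that the last bracket is a supergradient of $V_P$ in $c$. Applying (3) with $\theta=\frac12$, we get
$$\mathcal L\Psi_P+wu\phi\le wu\,(v-h_\eta-\eta\,\partial_\eta h_\eta)-cD_\eta(h)\le(2wu\eta-c)D_\eta(h)\le0.$$

Now suppose $P$ is uncovered. Let $w'$ and $c'$ be the weight and clock of $(K-1,M)$. By (4), misses contribute at most 0, and hits in other clusters contribute at most $-2\sigma w'u_P$. By Lemma 4.2 with $\eta=c'/(2u_P)$, hits in $P$ contribute at most
$$\min\{2\sigma u_P,\ 3c'\sigma\phi\}-3\sigma\phi\le2\sigma w'u_P+3\sigma\phi\big((1-w')c'-1\big)\le2\sigma w'u_P.$$
This remains valid, by continuity, when $c'=0$ or $u_P=0$. The three contributions sum to at most 0. ∎

By (6) and Lemma 5.5, $Qu+\sum_P\Psi_P$ is a supermartingale. By Lemma 5.4, its final value is at least $Ku=U$.

After the first center, $Q=0$ and all clocks are at most $1+W_{k-1}$. Conditioned on the first center lying in $P$, the expected cost of $P$ is $2\sigma_P$ by (1). Therefore the final uncovered cost satisfies $\mathbb E[U]\le(2W_{k-1}+5)\,\mathrm{OPT}$. Adding $\mathbb E[H]\le5\,\mathrm{OPT}$ proves (A).

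### 5.4 $\Delta$ proportional to $k$

We now work with the exponential race. The next two lemmas hold for every partition and every nonempty initial set of centers.

**Lemma 5.6.** *Let $T>0$ and $a\ge0$, and let $(r,q)$ be either of the pairs*
$$\Big(2+2a,\ \frac1{2+a}\Big),\qquad\Big(2+2a+\frac3{5+a},\ e^{-a-1}\Big).$$
*Every cluster $P$ has a potential $X$ with*
$$X(T)=\phi_P(T)+\frac aTN_P(T),\qquad X(0)\le r\sigma_P+\frac{a+q}T.$$

*Proof.* Let $s=T-t$ be the time left, and put
$$p=a/T,\qquad c=1+ps,\qquad\eta=(s+ps^2/2)/c,\qquad\theta=p\eta/c.$$
Direct calculation gives
$$\theta=\frac{1-c^{-2}}2\in\Big[0,\frac12\Big],\qquad\frac{d\eta}{ds}=1-\theta,\qquad\frac c\eta=2p+\frac1{s+ps^2/2}.\tag{7}$$

*First pair.* Let $X=pN_P+c(2\sigma+\psi_\eta)$, where $\psi=g$ while $N_P=0$ and $\psi=h$ afterwards. This function is nonnegative, is Lipschitz in $t$, and has the required final value. By Lemma 4.1, outside samples do not increase it. Its drift is
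$$p\phi-p(2\sigma+\psi_\eta)-c(1-\theta)\partial_\eta\psi_\eta-cD_\eta(\psi)=c\Big(\theta\frac{v-\psi_\eta}\eta-(1-\theta)\partial_\eta\psi_\eta-D_\eta(\psi)\Big),$$
which is at most 0 by (3). The bound on $X(0)$ follows from $g_\eta\le1/(2\eta)$ and (7).

*Second pair.* Keep the same $X$ when $N_P\ge1$. Appendix A constructs a nondecreasing $C^1$ function $f$ on $[0,\infty)$ such that, with $m(y)=\min\{1,3y\}$,
$$f(0)=-2,\qquad y\big(f'(y)+f(y)\big)\ge m(y),\qquad f(y)\le\tfrac35m(y).\tag{8}$$
While $N_P=0$, let $X=p+G+\sigma(2c+F)$, where
$$G=\max_{0\le z\le\phi}(z-p)e^{-zs},\qquad F=\frac{f(\phi s)}{1+ps/5}.$$
Since $G\ge-p$ and $F\ge-2$, we have $X\ge0$. Also, $X$ is nondecreasing in $\phi$ and equals $\phi$ at $s=0$. At $s=T$, we have $G\le e^{-a-1}/T$ and $F\le3/(5+a)$, as required.

The drift of $X$ is
$$-(\partial_sG+\phi G)+(cS_\eta-2p\sigma)-\sigma(\partial_sF+\phi F).$$
The maximum in $G$ is attained at $z=\min\{\phi,p+1/s\}$, and $G>0$ if $z<\phi$. So $\partial_sG+\phi G=(\phi-z)G\ge0$.

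Put $x=ps$ and $y=\phi s$. By Lemma 4.2 and (7),
$$s(cS_\eta-2p\sigma)\le\sigma\min\Big\{\frac1{1+x/2},\ 3(1+x)y-2x\Big\}\le\frac{\sigma\,m(y)}{1+x/2}.$$
The last step uses that $3(1+x)y-2x\le3y(1-x)$ when $3y\le1$. On the other hand, (8) gives
$$s(\partial_sF+\phi F)=\frac{y(f'+f)}{1+x/5}-\frac{xf/5}{(1+x/5)^2}\ge m(y)\,\frac{1+2x/25}{(1+x/5)^2}\ge\frac{m(y)}{1+x/2}.$$
Hence the drift is at most 0. ∎

Taking $a=0$ and using Lemma 3.1, we obtain, from any initial centers,
$$\mathbb E[\phi_P(T)]\le\min\Big\{2\sigma_P+\frac1{2T},\ \frac{13}5\sigma_P+\frac1{eT}\Big\}.\tag{9}$$

**Lemma 5.7.** *For any family of clusters and any integers $i_P\ge1$,*
$$\mathbb P\big[N_P(T)\ge i_P+1\text{ for all }P\text{ in the family}\big]\le\prod_P(5\sigma_PT)^{i_P}.$$

*Proof.* Fix $P$, and write $i=i_P$ and $\gamma=5\sigma T$. Define
$$X=\begin{cases}\gamma^i,&N_P=0,\\ (T-t)\,\phi\,\gamma^{i-N_P},&1\le N_P\le i,\\ 1,&N_P>i.\end{cases}$$
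If $N_P\le i$, then $\sum_{x\in P}\rho(x)X(t,C+x)\le\phi\gamma^{i-N_P}$. This follows from Lemma 2.1 for $N_P<i$ and is an equality for $N_P=i$. In the drift, this sum is offset by $-\phi X$ when $N_P=0$ and by $\partial_tX$ otherwise. So $X$ is a potential, and Lemma 3.1 applies. ∎

**Proof of (C).** Fix $a>0$ and a pair $(r,q)$ from Lemma 5.6 with $q<a\beta$. We show that $\limsup R_{k,\Delta}\le r$. This suffices, because $q<a\beta$ means $1+a>\sqrt{1+1/\beta}$ for the first pair and $a>\omega$ for the second. We can then let $a$ decrease to the threshold.

Choose $0<\varepsilon<\beta/2$ with $(1+\varepsilon)(a+q)<a(1+\beta)$. The constants below may depend on $a$, $\beta$, and $\varepsilon$, but not on $k$ or $\mathbf X$.

*Step 1: splitting expensive clusters.* Repeating every point equally often changes neither the distribution of the center locations nor the approximation ratio. After doing so, we can split each optimal cluster $P$ into $\max\{1,\lceil\varepsilon k\sigma_P/\mathrm{OPT}\rceil\}$ identical parts. Rescale so that $\mathrm{OPT}=k$. The new partition has $k'\le(1+\varepsilon)k$ clusters, with $\sum_P\sigma_P=k$ and every $\sigma_P\le1/\varepsilon$.

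Fix the first center and start the race. Let $n=k+\Delta-1$, and let $\tau$ be the time of the $n$th sample, or $\infty$ if there is none. We must bound $\mathbb E[\Phi(\tau)]$. For large $k$,
$$k'(a+q)\le an,\qquad n-k'\ge\beta k/2.\tag{10}$$

*Step 2: second moments.* Let $A=2/\varepsilon+3/(2T)$. If $\phi_P(T)>y$, then $\phi_P>y$ at each of the times $T/3$, $2T/3$, and $T$. Apply (9) and Markov's inequality on the three successive intervals. This gives $\mathbb P[\phi_P(T)>y]\le(A/y)^3$. Hence $\mathbb E[\phi_P(T)^2]\le3A^2$, and
$$\mathbb E[\Phi(T)^2]^{1/2}=O\big(k(1+1/T)\big).\tag{11}$$

Lemma 5.6 with $a=1$ gives $\mathbb E[N_P(T)]\le A':=4T/\varepsilon+2$ from any initial centers. Restarting at the $i$th sample from $P$, we get $\mathbb E(N_P(T)-i)^+\le A'\,\mathbb P[N_P(T)\ge i]$. Summing over $i\ge1$ gives $\mathbb E\binom{N_P(T)}2\le A'^2$.

*Step 3: concentration at a fixed time.* Let $X_P$ be the potentials of Lemma 5.6. For $\lambda>0$, each $1+\lambda X_P$ is also a potential. By Lemma 3.1,
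$$\Pi=\prod_P\big(1+\lambda X_P(T)\big)e^{-\lambda X_P(0)}$$
has expectation at most 1. Since $z\le\ln(1+z)+z^2/2$ for $z\ge0$, and $\ln\Pi\le\Pi$, we have
$$\mathbb E\Big(\sum_P\big(X_P(T)-X_P(0)\big)\Big)^+\le\frac1\lambda+\frac\lambda2\sum_P\mathbb E[X_P(T)^2].$$
Take $\lambda=k^{-1/2}$. By Step 2 and (10), for each fixed $T$ the variable
$$Z_T=\Big(\Phi(T)-rk-\frac aT\big(n-N(T)\big)\Big)^+$$
has expectation $O_T(\sqrt k)$. The same argument with $a=0$ and the first pair gives
$$\mathbb E\big(\Phi(T)-2k\big)^+\le\frac{k'}{2T}+O_T(\sqrt k).\tag{12}$$

*Step 4: small $\tau$.* If $\tau\le T$, then $\sum_P(N_P(T)-1)^+\ge n-k'$. There are at most $2^n$ ways to write $n-k'$ as an ordered sum of $k'$ nonnegative integers. By Lemma 5.7 and (10), there is a constant $t_0>0$ such that, for all $T$,
$$\mathbb P[\tau\le T]\le2^n(5T/\varepsilon)^{n-k'}\le\big(T/(2t_0)\big)^{n-k'}.$$
Split $(0,t_0]$ into the intervals $(2^{-i-1}t_0,2^{-i}t_0]$. Since $\Phi$ is nonincreasing, Cauchy–Schwarz and (11) give
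$$\mathbb E\big[\Phi(\tau)\mathbf 1\{\tau\le t_0\}\big]\le\sum_{i\ge0}O(k2^i)\,2^{-(i+1)(n-k')/2}=o(k).$$

*Step 5: other values of $\tau$.* Fix $t_1>t_0$. If $\tau>t_1$, then $\Phi(\tau)\le rk+(\Phi(t_1)-2k)^+$, because $r\ge2$. The last term is controlled by (12).

Divide $(t_0,t_1]$ into intervals $(T,T+\zeta]$ of equal length, and let $I_T=N(T+\zeta)-N(T)$. If $\tau\in(T,T+\zeta]$, then $n-N(T)\le I_T$, so
$$\Phi(\tau)\le\Phi(T)\le rk+Z_T+aI_T/t_0.$$
Given the state at time $t_0$, each $I_T$ is stochastically dominated by a Poisson variable with mean $\zeta\Phi(t_0)$. By (11),
$$\mathbb E\max_TI_T\le\Big(\sum_T\mathbb E[I_T^2]\Big)^{1/2}=O\Big(\sqrt{t_1(\zeta k^2+k)}\Big).$$
The number of intervals does not depend on $k$, so $\sum_T\mathbb E[Z_T]=o(k)$. Combining the three ranges of $\tau$ gives
$$\limsup R_{k,\Delta}\le r+\frac{1+\varepsilon}{2t_1}+O\big(\sqrt{t_1\zeta}\big).$$
Let $\zeta\to0$ and then $t_1\to\infty$. This completes the proof of Theorem 5.1. ∎

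## 6 Guarantees for $k$-means$\parallel$

**Theorem 6.1.** *Let $(r,\gamma)$ be either $\big(2,\frac k{2\ell}\big)$ or $\big(\frac{13}5,\frac k{e\ell}\big)$, and suppose $\gamma<1$. After $j$ rounds, the expected cost of the centers sampled by $k$-means$\parallel$ is at most*
$$\frac r{1-\gamma}\,\mathrm{OPT}_k(\mathbf X)+2\gamma^j\,\mathrm{OPT}_1(\mathbf X).$$

*Proof.* Consider a round that starts with cost $\Phi>0$, and let $T=\ell/\Phi$. Give each point $x$ an independent Poisson process whose rate is its cost $\rho(x)$ at the start of the round. Rates in the race only decrease, so the race can be generated by thinning these processes.

The process of $x$ has an arrival by time $T$ with probability $1-e^{-T\rho(x)}\le\min\{1,\ell\rho(x)/\Phi\}$. We can therefore couple the round with the race so that the round selects every point the race selects by time $T$. By (9), the expected cost after the round is at most $r\,\mathrm{OPT}+\gamma\Phi$.

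The first center has expected cost $2\,\mathrm{OPT}_1(\mathbf X)$ by (1). Iterating over the rounds gives the theorem. ∎

# Appendix

## A The function $f$

Let $\gamma(y)=\min\{3,1/y\}$, and let $f$ solve $f'=(\gamma-f)^+$ with $f(0)=-2$. Then $f$ is $C^1$ and nondecreasing, and $y(f'+f)\ge y\gamma(y)=m(y)$.

Since $\gamma$ is nonincreasing, $f$ agrees with
$$f_0(y)=e^{-y}\Big(-2+\int_0^ye^z\gamma(z)\,dz\Big)$$
until it meets $\gamma$, and is constant afterwards. For $y\le1/3$, we have $f(y)=3-5e^{-y}<0$. To establish (8), it remains to show that $f_0\le3/5$.

The function $e^y(f_0(y)-3/5)$ has derivative $e^y(\gamma(y)-3/5)$, so it is largest at $y=5/3$. Its value there is
$$3e^{1/3}-5+\int_{1/3}^{5/3}\frac{e^z}z\,dz-\frac35e^{5/3}<4.187-5+3.973-3.176<0.$$
The integral equals $\ln5+\sum_{i\ge1}(5^i-1)/(3^i\,i\,i!)$. The logarithm and the first eight terms total less than $3.9725$, and the remaining terms total less than $10^{-4}$.

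## B Proof of Corollary 5.2

Since $W(x/e)\ge W(x)-1$, Theorem 2.2 gives $B_{k,\Delta}\ge W(\frac{k-1}\Delta)-1$. By (A),
$$0\le R_{k,\Delta}-2B_{k,\Delta}\le12.$$
For $\Delta\ge2k$, bound (B) and $B_{k,\Delta}\ge1$ show that this difference is at most $3.4k/\Delta$. This proves the first claim.

In the process defining $B_{k,\Delta}$, each unit item survives with probability at least $(1+1/\Delta)^{-(k+\Delta)}\ge e^{-1-k/\Delta}$. So $R_{k,\Delta}\ge2+2e^{-1-k/\Delta}(k-1)/\Delta$. With (B), this proves the second claim.

For the third claim, take any infinite sequence of distinct pairs, and pass to a subsequence with $\Delta/k\to\beta\in[0,\infty]$. If $\beta$ is $0$ or $\infty$, the first claim gives $R_{k,\Delta}/B_{k,\Delta}\to2$. Otherwise $k\to\infty$, $B_{k,\Delta}\to1+\omega$, and $1/\beta=\omega e^{\omega+1}$. By (C),
$$\limsup\frac{R_{k,\Delta}}{B_{k,\Delta}}\le\min\Big\{\frac{2\sqrt{1+\omega e^{\omega+1}}}{1+\omega},\ 2+\frac3{(1+\omega)(5+\omega)}\Big\}.$$
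The first expression increases with $\omega$, because its derivative has the sign of $(1+\omega^2)e^{\omega+1}-2$. The second decreases. Both are below $2.375$ at $\omega=0.47$, so their minimum is always below $2.375$. Hence only finitely many pairs have $R_{k,\Delta}>2.38\,B_{k,\Delta}$. ∎
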